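\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand*{\PML}{\text{PML}}
\newcommand*{\md}{\mathit{md}}
\newcommand*{\Ein}{E_\text{in}}
\newcommand*{\Eout}{E_\text{out}}
\newcommand*{\sem}[1]{[\![#1]\!]}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\mean}{mean}

\title{A Short Proof of the Polynomial Counting Capabilities\\
of Message Passing Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message Passing Neural Networks (MPNN) can check polynomial constraints on
numbers of nodes. Sälzer, Bergsträßer and Lin established this for several
fragments of Peano modal logic, using different constructions depending on the
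modalities, the aggregations and the input graphs. We derive their recognition
theorems from one short lemma on counting inside disjoint neighbourhoods, with
the same asymptotic bounds on layers and certainty. The proof also needs fewer
assumptions: mean aggregation always suffices, regularity is never required,
and formulas without nesting need only a marked focus. In passing, we repair a
slip in the original definition of tree-like graphs.
\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNN) classify the nodes of a graph by
repeatedly aggregating node states and feeding the results to a feedforward
network. Logic is a standard measure of what they can compute. They express
graded modal logic \cite{Barcelo20} as well as its extensions by linear
arithmetic \cite{Benedikt24,Nunn24}. Sälzer, Bergsträßer and Lin \cite{SBL}
moved on to polynomial arithmetic. Their main result, spread over seven
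theorems, is that MPNN with mean aggregation recognise fragments of
\emph{Peano modal logic} (PML) under the conditions listed in
Figure~\ref{fig:overview}.

\begin{figure}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Fragment & Aggregations & Inputs (all marked)\\
\midrule
\cite[Th.~1]{SBL} & $\PML_1^\top$ & mean & arbitrary\\
\cite[Th.~2, 4]{SBL} & $\PML_1^E$, $\PML_1$ & mean & regular, loop at focus\\
\cite[Th.~3, 5]{SBL} & $\PML_1^E$, $\PML_1$ & mean plus sum or max & loop at focus\\
\textbf{Theorem~\ref{th:shallow}} & $\PML_1$ & mean & arbitrary\\
\midrule
\cite[Th.~6]{SBL} & $\PML^E$ & mean & regular, tree-like\\
\cite[Th.~7]{SBL} & $\PML^E$ & mean plus sum or max & tree-like\\
\textbf{Theorem~\ref{th:nested}} & $\PML^E$ & mean & tree-like\\
\bottomrule
\end{tabular}
\caption{Earlier results and ours. The number of layers and the exponent of
$1/|V|$ in the certainty are $\mathcal{O}(\deg(\varphi))$ in the upper block
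and $\mathcal{O}(\md(\varphi)\deg(\varphi))$ in the lower block.}
\label{fig:overview}
\end{figure}

\emph{We give a simpler proof, in which one construction serves all of these
settings.} It rests on three observations.
\begin{enumerate}
\item Once the neighbours of the focus are flagged, a local count at the focus
is a global count. Without nesting, local and mixed modalities therefore need
no construction of their own.
\item With nesting, the relevant neighbourhoods fall into boundedly many
families of disjoint sets. Each of these sets behaves like a marked graph, so
the same construction applies to all of them in parallel. The degrees that
could distort the counts are bounded, and one ReLU expression cancels them.
This replaces both regularity and the additional aggregations.
\item A single invariant controls all truth values: after $t$ layers, false is
$0$ and true is at least $|V|^{-t}$. The exact denominators introduced by
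averaging never need to be tracked.
\end{enumerate}

\paragraph{Conditions.}
We assume a marked focus throughout, and tree-like inputs for nested formulas.
Tree-likeness is a condition along the sequences of modalities, or
\emph{traces}, of a formula. The definition printed in \cite{SBL} leaves out
some traces when the branches of the formula have different depths; we use all
of them. Where no trace is left out, Theorem~\ref{th:nested} implies their
Theorems~6 and~7 verbatim. For the remaining formulas,
Appendix~\ref{app:traces} proves their Theorem~6 as printed and shows that
their Theorem~7 is false without this repair.

\paragraph{Organization.}
Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:shallow}
proves the counting lemma and applies it to formulas without nesting,
Section~\ref{sec:nested} applies it to nested formulas, and
Section~\ref{sec:outlook} concludes. These sections rely neither on the
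appendix nor on any cited result.

\subsection{Related Work}

Translating a formula into an MPNN by induction on subformulas goes back to
\cite{Barcelo20}. The relation between mean aggregation and modal diamonds is
studied in \cite{SL25}, and \cite{KL26} surveys the area.

Our arithmetic comes from work on transformers: the proof of
\cite[Prop.~3.1]{SKKZL} multiplies by a count through masking and averaging,
and homogenises a polynomial with the count of a unique marker. The closest
work is \cite{SBL}, which contains the only earlier proofs we know of the
results in Figure~\ref{fig:overview}. We keep several of its ideas: obtaining
powers of $1/|V|$ from the mark and clipping against them, passing values back
and forth along edges, using self-loops to equalise denominators, and telling
nodes apart by the traces that reach them. Our contribution is the three
observations above and the resulting reduction to Lemma~\ref{lem:count}. The
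counterexample in the appendix uses the piecewise behaviour of ReLU networks on
a parameterised family of graphs, a method familiar from \cite{RTG23}.

\section{Preliminaries}
\label{sec:prelims}

We work in the setting of \cite{SBL}. A \emph{graph} $G=(V,E,L)$ is finite and
directed, may have self-loops, and labels each node with a $0/1$ vector whose
coordinates are called \emph{colours}. We always write $n=|V|$. The graph is
\emph{regular} if all in-degrees agree and all out-degrees agree. A pointed
graph $(G,v)$ with \emph{focus} $v$ is \emph{marked} if a fixed colour $p$
holds at $v$ and nowhere else.

A \emph{modality} $\pi\in\{\mathit{id},\Ein,\Eout,\top\}$ assigns a set of
nodes to each node $u$:
\begin{align*}
\mathit{id}(u)&=\{u\}, & \Ein(u)&=\{w\mid (w,u)\in E\},\\
\top(u)&=V, & \Eout(u)&=\{w\mid (u,w)\in E\}.
\end{align*}
For $X\subseteq V$ let $\pi(X)=\bigcup_{u\in X}\pi(u)$. Taking the
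\emph{converse} $\bar\pi$ swaps $\Ein$ and $\Eout$ and fixes the other two
modalities, so that $w\in\pi(u)$ iff $u\in\bar\pi(w)$.

\subsection*{Message Passing Neural Networks}

In an MPNN, the initial state of a node $u$ is $L(u)$. Each \emph{layer}
computes the next state of $u$ by applying a feedforward network, with rational
parameters and activation $\relu(a)=\max(0,a)$, to the current state of $u$ and
to three aggregates of the current states, taken over $\Ein(u)$, $\Eout(u)$ and
$V$. An aggregate is a coordinatewise mean, sum or maximum, and is $0$ over the
empty set. A \emph{mean MPNN} uses only means. For $f\colon V\to\mathbb{Q}$, we
write $(\mean_\pi f)(u)$ for the mean of $f$ over $\pi(u)$.

\subsection*{Peano Modal Logic}

A \emph{Peano formula} $\psi(x_1,\dots,x_m)$ is a Boolean combination of
inequalities $P>0$ with $P\in\mathbb{Z}[x_1,\dots,x_m]$. PML formulas are built
from colours by $\neg$, $\land$ and \emph{modal formulas}
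$\langle\pi_1,\dots,\pi_m\rangle_\psi(\chi_1,\dots,\chi_m)$. Writing
$\sem{\chi}$ for the set of nodes at which $\chi$ holds, this modal formula
holds at $u$ iff
\[
\bigl(|\pi_1(u)\cap\sem{\chi_1}|,\dots,|\pi_m(u)\cap\sem{\chi_m}|\bigr)
\models\psi .
\]
The \emph{modal depth} $\md(\varphi)$ is the nesting depth of modal formulas in
$\varphi$. The \emph{degree} $\deg(\varphi)$ is the largest total degree of a
polynomial in $\varphi$, taken to be at least $1$. The fragment $\PML_1$
consists of the formulas of modal depth at most $1$. A superscript $E$ allows
only the modalities $\Ein$ and $\Eout$, and a superscript $\top$ allows only
$\top$.

\subsection*{Recognition}

An MPNN \emph{recognises $\varphi$ with certainty $c(n)>0$} over a class of
pointed graphs if, on each $(G,v)$ in the class, the last coordinate of the
final state of $v$ is $c(n)$ when $v\in\sem{\varphi}$ and $0$ otherwise.

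\section{Shallow Formulas}
\label{sec:shallow}

Fix a class of marked pointed graphs. The sets and functions below depend on
the input $(G,v)$ from this class, whereas the networks computing them do not.

\subsection*{Definable Sets}

For $t\ge1$, call $f\colon V\to\mathbb{Q}_{\ge0}$ a \emph{$t$-feature} if it is
a coordinate of the final state of some mean MPNN with $t$ layers. Colours and
their means are $1$-features. If $f$ is a $t$-feature, then $f$ and
$\mean_\pi f$ are $(t+1)$-features. A nonnegative function built pointwise from
$t$-features by rational affine combinations and $\relu$ is again a
$t$-feature: run the networks side by side and extend the last feedforward
network. Such expressions may use $\min(a,b)=a-\relu(a-b)$ and
$|a|=\relu(a)+\relu(-a)$. In particular, the constant $n^{-t}$ is a
$t$-feature, because
\[
n^{-1}=\mean_\top p, \qquad n^{-(t+1)}=\mean_\top\min(p,n^{-t}).
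\]

Call $X\subseteq V$ \emph{$t$-definable} if some $t$-feature is $0$ outside $X$
and at least $n^{-t}$ on $X$. Its minimum with $n^{-t}$ is then the $t$-feature
$[X]_t$ that equals $n^{-t}$ on $X$ and $0$ elsewhere. Hence, \emph{to
recognise $\varphi$ with $t$ layers and certainty $n^{-t}$, it suffices to find
a $t$-definable set that contains $v$ iff $\varphi$ holds at $v$.}

\begin{lemma}
\label{lem:closure}
The set of nodes of a given colour is $1$-definable. Boolean combinations of
$t$-definable sets are $t$-definable. If $X$ is $t$-definable, then $X$ and
$\pi(X)$ are $(t+1)$-definable.
\end{lemma}
\begin{proof}
For a colour, use the colour itself. For complement and intersection, use
$n^{-t}-[X]_t$ and $\min([X]_t,[Y]_t)$. For the last claim, use $[X]_t$ and
$\mean_{\bar\pi}[X]_t$, noting that a mean divides by at most $n$.
\end{proof}

\subsection*{Counting in Disjoint Cells}

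Given $S\subseteq V$ and a modality $\pi$, call the sets $\pi(u)$ with $u\in S$
\emph{cells}, and write $r(w)=|\bar\pi(w)|$. We say that $S$ is
\emph{$\pi$-separated} if each $u\in S$ lies in its own cell, the cells of
different members of $S$ are disjoint, and one of the following holds
throughout the class of inputs:
\begin{itemize}
\item[(a)] $r$ is constant on each cell;
\item[(b)] $r\le C$ on all cells, for an integer $C$ independent of the input.
\end{itemize}

\begin{lemma}
\label{lem:count}
Let $S,X_1,\dots,X_m$ be $t$-definable, let $S$ be $\pi_i$-separated for all
$i\le m$, and let $q=|\{\pi_1,\dots,\pi_m\}|$. For every Peano formula $\psi$
of degree at most $k$, the set
\[
\bigl\{u\in S \bigm|
(|\pi_1(u)\cap X_1|,\dots,|\pi_m(u)\cap X_m|)\models\psi\bigr\}
\]
is $(t+2qk)$-definable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:closure}, we may assume that $\psi$ is a single inequality
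$P>0$. Put $\varepsilon=n^{-t}$ and write $[X]$ for $[X]_t$.

We first multiply by one count. Let $\pi$ be one of the $\pi_i$, let $X$ be
$t$-definable, and let $g$ be a $t'$-feature with $t'\ge t$ and values in
$[0,\varepsilon]$. Put
\[
y=\mean_{\bar\pi}\min(g,[S]), \qquad z=\mean_{\bar\pi}[S].
\]
Let $w$ lie in the cell of $u\in S$. As the cells are disjoint,
$\bar\pi(w)\cap S=\{u\}$, so $y(w)=g(u)/r(w)$ and $z(w)=\varepsilon/r(w)$. In
case (a) put $h=y$. In case (b) put
\[
h=\sum_{j=1}^{C} j\cdot\relu\bigl(y-|jz-\varepsilon|\bigr).
\]
At $w$, the summand with $j=r(w)$ equals $g(u)$, and the others vanish because
for them $|jz(w)-\varepsilon|\ge\varepsilon/r(w)\ge y(w)$. In both cases, $h$
has the constant value $\rho\,g(u)\le\varepsilon$ on the cell of $u$, where
$\rho\in[1/n,1]$ does not depend on $g$. Therefore the $(t'+2)$-feature
\[
T_{\pi,X}\,g=\mean_\pi\min(h,[X])
\]
again has values in $[0,\varepsilon]$, and
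\begin{equation}
\label{eq:mult}
(T_{\pi,X}\,g)(u)=\lambda_\pi(u)\cdot|\pi(u)\cap X|\cdot g(u)
\qquad\text{for } u\in S,
\end{equation}
where $\lambda_\pi(u)=\rho/|\pi(u)|\ge n^{-2}$ depends on neither $g$ nor $X$.

We now evaluate $P$. Each member of $S$ lies in its own cell and in no other,
so $|\pi(u)\cap S|=1$, and $T_{\pi,S}$ multiplies by $\lambda_\pi(u)$ alone.
For each monomial of $P$, including the constant one, start from the feature
$\varepsilon$ and apply $T_{\pi_i,X_i}$ once for each factor $x_i$. Then pad
with operators $T_{\pi,S}$ until each of the $q$ modalities has been used
exactly $k$ times. Let $f$ be the linear combination of the resulting
$(t+2qk)$-features with the coefficients of $P$. By \eqref{eq:mult}, for
$u\in S$,
\[
f(u)=\varepsilon\Bigl(\prod_\pi\lambda_\pi(u)^k\Bigr)\,
P\bigl(|\pi_1(u)\cap X_1|,\dots,|\pi_m(u)\cap X_m|\bigr).
\]
The value of $P$ is an integer, and the factor in front of it is at least
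$n^{-(t+2qk)}$. So $\min(\relu(f),[S])$ defines the required set.
\end{proof}

\subsection*{Global, Local and Mixed Modalities}

The set $\{v\}$ is $1$-definable by the mark. It is also $\top$-separated,
since its only cell is $V$, on which $r=n$. This instance of
Lemma~\ref{lem:count} already yields Theorems~1 to~5 of \cite{SBL}.

\begin{theorem}
\label{th:shallow}
Let $\varphi\in\PML_1$ and $t=2\deg(\varphi)+2$. Some mean MPNN with $t$ layers
recognises $\varphi$ with certainty $n^{-t}$ over all marked pointed graphs.
\end{theorem}
\begin{proof}
Let $\chi=\langle\pi_1,\dots,\pi_m\rangle_\psi(\chi_1,\dots,\chi_m)$ be a modal
subformula of $\varphi$. The $\chi_i$ are Boolean combinations of colours, so
the sets $X_i=\pi_i(\{v\})\cap\sem{\chi_i}$ are $2$-definable by
Lemma~\ref{lem:closure}. The counts that $\chi$ tests at $v$ are the global
counts $|\top(v)\cap X_i|$. By Lemma~\ref{lem:count}, with $S=\{v\}$ and every
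modality equal to $\top$, the set $\{v\}\cap\sem{\chi}$ is $t$-definable. As
$\varphi$ is a Boolean combination of colours and such formulas $\chi$,
Lemma~\ref{lem:closure} finishes the proof.
\end{proof}

\begin{example}
For $\langle\Ein,\Eout\rangle_{x_1^2-x_2-1>0}(p_1,p_2)$, two layers define
$A=\Ein(v)\cap\sem{p_1}$ and $B=\Eout(v)\cap\sem{p_2}$. Write $T_X$ for
$T_{\top,X}$ and let $\varepsilon=n^{-2}$. Four more layers evaluate
$T_AT_A\varepsilon-T_{\{v\}}T_B\varepsilon-T_{\{v\}}T_{\{v\}}\varepsilon$. Its
value at $v$ is $n^{-6}(|A|^2-|B|-1)$, whatever the degrees in the graph are.
\end{example}

\section{Nested Formulas}
\label{sec:nested}

Fix $\varphi\in\PML^E$. Each occurrence of a subformula has a \emph{trace}, the
word of modalities above it. The trace of $\varphi$ is empty, Boolean
connectives leave the trace unchanged, and if
$\langle\pi_1,\dots,\pi_m\rangle_\psi(\chi_1,\dots,\chi_m)$ has trace $\tau$,
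then $\chi_i$ has trace $\tau\pi_i$. Let $R_\tau$ be the set of nodes reached
from the focus along $\tau$: it is $\{v\}$ for the empty word, and
$R_{\tau\pi}=\pi(R_\tau)$. The \emph{type} of a node $u$ is the set of traces
$\tau$ with $u\in R_\tau$.

A marked pointed graph is \emph{$\varphi$-tree-like} if, for every trace
$\tau\pi$, every $u\in R_\tau$ and every $w\in\pi(u)$,
\begin{itemize}
\item[(T1)] $u$ has a self-loop, and
\item[(T2)] the nodes in $\bar\pi(w)$ have pairwise different types.
\end{itemize}
In \cite{SBL}, the nodes in (T2) must already differ on traces of length at
most $|\tau|$, which is a stronger requirement. Their list of traces is
discussed in Appendix~\ref{app:traces}.

\begin{theorem}
\label{th:nested}
Let $\varphi\in\PML^E$, $d=\md(\varphi)$, $k=\deg(\varphi)$ and $t=d+1+4dk$.
Some mean MPNN with $t$ layers recognises $\varphi$ with certainty $n^{-t}$
over all $\varphi$-tree-like graphs.
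\end{theorem}
\begin{proof}
Put $t_j=d+1+4jk$. We show by induction that for each occurrence $\chi$ of a
subformula, with trace $\tau$, some $t_{\md(\chi)}$-definable set agrees with
$\sem{\chi}$ on $R_\tau$. For $\chi=\varphi$ this gives the theorem.
Lemma~\ref{lem:closure} handles colours and Boolean connectives.

Let $\chi=\langle\pi_1,\dots,\pi_m\rangle_\psi(\chi_1,\dots,\chi_m)$ have modal
depth $j$. By induction, there are $t_{j-1}$-definable sets $X_i$ that agree
with $\sem{\chi_i}$ on $R_{\tau\pi_i}$, and hence on $\pi_i(u)$ for all
$u\in R_\tau$. Let $D=\bigcup_i\bar\pi_i(V)$ be the set of nodes $u$ for which
some $\pi_i(u)$ is nonempty. For each type $I$, let $S_I$ be the set of nodes
of type $I$ in $R_\tau\cap D$. Traces have length at most $d$, so $D$ and all
$S_I$ are $t_0$-definable by Lemma~\ref{lem:closure}.

Each $S_I$ is $\pi_i$-separated for every $i$. Indeed, its members have
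self-loops by (T1), so each lies in its own cell. If $w$ lies in the cells of
$u,u'\in S_I$, then $u$ and $u'$ are nodes of the same type in $\bar\pi_i(w)$,
so $u=u'$ by (T2). Finally, (T2) bounds $|\bar\pi_i(w)|$ by the number of
possible types, which gives (b).

By Lemma~\ref{lem:count} with $q\le2$, each set $S_I\cap\sem{\chi}$ is
$t_j$-definable. Take the union of these sets, and add $V\setminus D$ if
$(0,\dots,0)\models\psi$. Since all counts are $0$ outside $D$, the result
agrees with $\sem{\chi}$ on $R_\tau$.
\end{proof}

With regularity or additional aggregations, as in \cite{SBL}, the degree bound
is not needed either. Suppose that (T2) is weakened to say that $u$ is the only
node of its type in $\bar\pi(w)$. The cells are still disjoint. On regular
graphs, the proof goes through with (a) in place of (b). On other graphs,
replace the mean in the definition of $y$ by a sum or a maximum and put $h=y$.
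The local aggregations then alternate between this function and the mean after
layer $t_0$.

\section{Summary and Outlook}
\label{sec:outlook}

Both theorems come from polynomial counting in disjoint cells
(Lemma~\ref{lem:count}). Shallow formulas use the single cell $V$, and nested
formulas use one family of cells per type. Neither needs regularity or an
aggregation other than the mean. We do not know whether the mean alone still
suffices on irregular graphs under the weakened form of (T2).

\appendix
\section{Technicalities on the Definition of Traces}
\label{app:traces}

Let $\varphi\in\PML^E$ and $d=\md(\varphi)$. The definition in \cite{SBL}
admits only the traces read along chains of modal subformulas whose modal
depths are exactly $d,d-1,d-2,\dots$. Call these traces, and the empty one,
\emph{deep}. The resulting class $\mathcal{T}_\varphi$ consists of the marked
pointed graphs in which, for every deep trace $\tau\pi$, every $u\in R_\tau$
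and every $w\in\pi(u)$, the node $u$ has a self-loop and the nodes in
$\bar\pi(w)$ are reached by pairwise different sets of deep traces of length at
most $|\tau|$. (Not counting the empty trace shrinks the class and affects
nothing below.)

Suppose that every trace of $\varphi$ is deep, as happens for instance when
$\varphi$ uses only one modality. Then all graphs in $\mathcal{T}_\varphi$ are
$\varphi$-tree-like, and Theorem~\ref{th:nested} implies Theorems~6 and~7 of
\cite{SBL} as printed. Their Theorem~6 holds as printed for all other formulas
too, because its inputs have degree at most two.

\begin{proposition}
For every $\varphi\in\PML^E$, some mean MPNN with $d+3$ layers recognises
$\varphi$ with certainty $n^{-(d+3)}$ over the regular graphs in
$\mathcal{T}_\varphi$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:closure} we may assume $d\ge1$, so there is a deep trace
$\pi$ of length one. Counting edges shows that all in- and out-degrees have a
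common value $r$. If $r\ge1$, pick $w\in\pi(v)$. The $r$ nodes in $\bar\pi(w)$
are told apart by the empty trace alone, so $r\le2$. The $3$-definable set
\[
B=\top\bigl(\Eout(\{v\})\cap\Eout(V\setminus\{v\})\bigr)
\]
is $V$ if $r=2$ and empty otherwise. For $\sigma\in\{\Ein,\Eout\}$, the count
$|\sigma(u)\cap X|$ lies in $\{0,1,2\}$. It is positive iff
$u\in\bar\sigma(X)$, and it is $2$ iff
$u\in B\setminus\bar\sigma(V\setminus X)$. By induction and
Lemma~\ref{lem:closure}, $\sem{\chi}$ is therefore $(\md(\chi)+3)$-definable
for every subformula $\chi$.
\end{proof}

Their Theorem~7, in contrast, needs a condition along the omitted traces.

\begin{proposition}
There is $\varphi\in\PML^E$ that no MPNN with mean, sum and max aggregations
recognises over $\mathcal{T}_\varphi$, with any certainty.
\end{proposition}
\begin{proof}
Write $\Diamond$ for $\langle\Eout\rangle_{x_1>0}$ and let
\[
\varphi=\langle\Ein\rangle_{x_1>0}
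\bigl(\langle\Ein,\Ein\rangle_{x_2\ne x_1^3}(p_1,p_2)\bigr)
\land\neg\Diamond\Diamond\Diamond p_1 .
\]
Its deep traces use only $\Eout$, so $\mathcal{T}_\varphi$ contains every
marked pointed graph whose focus has no outgoing edge. Let $M$ be an MPNN with
$s$ neurons in total. We construct two such graphs on which $M$ agrees and
$\varphi$ does not.

\emph{The graphs.} Let $Q=\{(2i,8i^3)\mid 1\le i\le 6\cdot2^s+1\}$, and let the
integer $N$ exceed $a_1+a_2$ for all $(a_1,a_2)\in Q$. For an integer point $a$
in the convex hull of $Q$, put $a_3=N-a_1-a_2$, so that $1\le a_j<N$ for
$j=1,2,3$. Given a finite multiset $\mu$ of such points, the graph $G_\mu$ has
a marked focus $v$ and three copies $W_1,W_2,W_3$ of $\mathbb{Z}/N\mathbb{Z}$.
The colours $p_1$ and $p_2$ hold exactly on $W_1$ and $W_2$, respectively. For
each occurrence of a point $a$ in $\mu$ and each $b\in\mathbb{Z}/N\mathbb{Z}$,
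there is a \emph{middle node} with an edge to $v$ and with edges from the nodes
$b+1,\dots,b+a_j$ of each $W_j$. Then $\varphi$ holds at $v$ iff $\mu$ has a
point off the curve $a_2=a_1^3$.

By rotational symmetry, all nodes of $W_j$ have the same state $\mathbf{w}_j$
in any given layer. The incoming aggregate of a middle node is
$\sum_j a_j\mathbf{w}_j$, this sum divided by $N$, or $\max_j\mathbf{w}_j$, and
is thus affine in $a$. Its other two aggregates do not depend on $a$. Hence,
for fixed $\mu$, its state after layer $\ell$ is a function $f_\ell(a)$, and
the activation patterns of the $s$ neurons partition the plane into at most
$2^s$ convex sets on each of which all $f_\ell$ are affine.

\emph{The multisets.} Take any distinct $q_1,\dots,q_7\in Q$. The integer point
$q_0=(q_1+q_2)/2$ is off the curve by strict convexity. No nonzero polynomial
of degree at most $2$ vanishes at all of $q_1,\dots,q_7$, since substituting
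$a_2=a_1^3$ turns it into a nonzero polynomial of degree at most $6$. By linear
algebra, there are integers $c_0>0$ and $c_1,\dots,c_7$ with
\begin{equation}
\label{eq:moments}
c_0\,g(q_0)=\sum_{i=1}^7c_i\,g(q_i)
\quad\text{for all polynomials $g$ of degree at most $2$.}
\end{equation}
Fix such integers for each of the finitely many tuples. Let $\mu$ consist of
the points of $Q$, each with a multiplicity larger than all the $|c_i|$. Now
choose $q_1,\dots,q_7$ in one of the convex sets for this $\mu$, which is
possible by the pigeonhole principle. That set also contains $q_0$. Obtain
$\mu'$ from $\mu$ by adding $c_0$ copies of $q_0$ and subtracting $c_i$ from
the multiplicity of $q_i$ for $1\le i\le7$. Then $\varphi$ fails at $v$ in
$G_\mu$ and holds at $v$ in $G_{\mu'}$.

\emph{The computations.} We claim that after each layer $\ell$, the states of
$v$ and of the $W_j$ are the same in both graphs, and the middle nodes of both
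have the states $f_\ell(a)$ defined from $\mu$. This is clear for $\ell=0$.
Assume it for $\ell$. By \eqref{eq:moments}, each of the functions $1$, $a_j$,
$f_\ell(a)$ and $a_jf_\ell(a)$ has the same sum over $\mu$ as over $\mu'$. So
the states aggregated at $v$, at a node of $W_j$, or globally have the same
number and the same sum in both graphs. They also have the same maximum,
because every point of $Q$ still occurs in $\mu'$ and $f_\ell(q_0)$ is the
average of $f_\ell(q_1)$ and $f_\ell(q_2)$. This proves the claim for $\ell+1$.
Thus $M$ gives the same output at $v$ on both graphs.
\end{proof}

\end{document}
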